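# The posterior number of states in the infinite hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite hidden Markov model, or HDP-HMM, is widely used to learn the number of hidden states from data. We treat the question whether it finds this number when the data come from a model with $k$ states. For strongly identifiable emissions, such as Gaussian location or Poisson families, we determine the limit of the posterior distribution of the number of visited states. If the top-level concentration parameter $\gamma$ is fixed, the limit depends only on $k$ and $\gamma$, and it gives the true value the probability $2^{-\gamma}$. So the posterior is inconsistent, although the number of surplus states remains tight.

If $\gamma$ has a prior with an exponential moment, the posterior is consistent if and only if the support of this prior reaches zero. For a gamma prior with shape $a$, the posterior probability of a wrong value is asymptotic to $(k-1+a)\log 2/\log\log n$. For emissions on a finite alphabet and fixed $\gamma$ we prove inconsistency, with $2^{-\gamma}$ as an upper bound.

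## 1 Introduction

In a hidden Markov model, observations $\mathbf X=(X_1,\dots,X_n)$ are emitted by an unobserved Markov chain $Y_1,\dots,Y_n$, whose number of states is rarely known. A common remedy in machine learning is the infinite hidden Markov model of [3], in its formulation through the hierarchical Dirichlet process [18]. Its prior supplies infinitely many states, and one reads off the posterior distribution of
$$K_n=\#\{Y_1,\dots,Y_n\}.$$
The procedure is consistent if, for data from a model with $k$ states, the posterior probability of $K_n=k$ tends to one. Redundant states are familiar in applications, see [8]. To our knowledge it has remained open whether they disappear as $n$ grows.

For independent data the matter is better understood. Miller and Harrison [14, 15] showed that Dirichlet process mixtures are inconsistent for the number of components, by splitting one observation off into a cluster of its own. In [2] it was shown that a prior on the concentration parameter restores consistency in certain mixture models.

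The hierarchical prior behaves differently, since it creates new values on the scale $\log\log n$ instead of $\log n$, see [4]. Splitting off one observation suggests posterior odds of order $1/\log n$ only, which does not decide the question. We have to take into account surplus states with any number of visits, and states which are reached only through other surplus states.

The constant $2^{-\gamma}$ has a simple heuristic explanation. A surplus state can be detected if its frequency is well above $n^{-1/2}$, and it cannot be detected if its frequency is well below. So the data act as if they forbade new states during the first $\sqrt n$ steps. The prior probability of staying within $k$ states for $t$ steps decays like $(\log t)^{-\gamma}$, and $(\log n/\log\sqrt n)^{-\gamma}=2^{-\gamma}$.

Other methods for estimating the order of a hidden Markov model are known to be consistent. Penalized likelihood is treated in [5, 9, 21] and marginal likelihood in [6]. Closer to this paper are [10] and [12], which carry the analysis of overfitted mixtures in [16] over to hidden Markov models. They use finitely many states and Dirichlet priors with fixed parameters. Here the Dirichlet parameters are random and may be arbitrarily small, and we need posterior probabilities up to a factor $1+o(1)$. Like these papers, we use the method of tests and prior mass from [11].

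We now describe the model. Let $f_\phi$, $\phi\in\Phi$, be probability densities with respect to a $\sigma$-finite measure on $\mathcal X$, where $\Phi\subseteq\mathbb R^l$ is open. Fix $\alpha>0$, a distribution $H$ on $\Phi$, and a distribution $\rho$ on $(0,\infty)$ with $\int e^{t\gamma}\rho(d\gamma)<\infty$ for some $t>0$. A fixed value of $\gamma$ corresponds to a point mass $\rho$. The joint law $\Pi$ is generated as follows.

1. Draw $\gamma\sim\rho$ and $\beta\sim\mathrm{GEM}(\gamma)$. That is, $\beta_u=\zeta_u\prod_{v<u}(1-\zeta_v)$ for $u\in\mathbb N$, with independent $\zeta_u\sim\mathrm{Beta}(1,\gamma)$.
2. Draw the rows $Q_u=(Q_{uv})_v$ independently from the Dirichlet process with parameter measure $\alpha\beta$. Draw the $\phi_u$ independently from $H$.
3. Let $Y$ be a Markov chain with initial law $\beta$ and transition matrix $Q$. Given $Y$, the $X_t$ are independent with densities $f_{\phi_{Y_t}}$.

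The data come from a hidden Markov model with $k\ge1$ states, any initial law, transition matrix $Q^*$, and distinct parameters $\phi^*=(\phi_1^*,\dots,\phi_k^*)$. We write $P^*$ for its law, $p^*$ for the density of $\mathbf X$, and $d=k(k-1)+kl$.

In Section 2 we obtain the limit of $\Pi(K_n\in\cdot\mid\mathbf X)$. In Section 3 we draw the consequences for estimation and treat finite alphabets. The technical proofs are collected in Section 4. The letters $c,C$ denote positive constants which may change from line to line.

## 2 The Limit Law

Set $\Delta(\phi)=\min\{1,\min_j|\phi-\phi_j^*|^2\}$. We use two assumptions.

**(A)** We have $q^*=\min_{i,j}Q^*_{ij}>0$, and $H$ has a positive continuous density on $\Phi$. On every compact subset of $\Phi$, $\int(f_\phi-f_{\phi'})^2/f_{\phi'}\le C|\phi-\phi'|^2$.

**(B)** The map $\phi\mapsto f_\phi\in L^1$ is twice continuously differentiable. Its values and first partial derivatives at $\phi_1^*,\dots,\phi_k^*$ are linearly independent. There is a bounded function $g_0$ with $\int g_0f_\phi\ge\Delta(\phi)$ for all $\phi$, with equality at the $\phi_j^*$.

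Assumption (A) is in force throughout. Assumption (B) is a form of strong identifiability and is mentioned where it is needed.

**Remark 2.1.** The conditions on $f_\phi$ hold for Gaussian densities with mean $\phi\in\mathbb R^l$ and known covariance, and for Poisson densities with mean $\phi>0$. Only the existence of $g_0$ needs comment. Taking the covariance to be the identity, consider in the two cases
$$\prod_j\big(1-e^{-|\phi-\phi_j^*|^2/(4k)}\big)\qquad\text{and}\qquad\prod_j\big(e^{-\phi/k}-e^{-\phi_j^*/k}\big)^2 .$$
Both functions vanish at the $\phi^*_j$ and are at least $c\Delta$. The first is a linear combination of functions $e^{-a|\phi-z|^2}$ with $0\le a\le1/4$, each of which is the Gaussian convolution of a bounded function. The second is a linear combination of the functions $e^{-s\phi}=E_\phi(1-s)^X$ with $0\le s\le2$.

We next introduce the quantities which appear in the limit.

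**Remark 2.2.** (i) Let $\gamma_*\ge0$ be the infimum of the support of $\rho$, and set
$$\lambda=\alpha\log n,\qquad Z_n=\int\gamma^{k-1}\lambda^{-\gamma}\rho(d\gamma),\qquad\gamma_n=\frac1{Z_n}\int\gamma^{k}\lambda^{-\gamma}\rho(d\gamma).$$
For each $\delta>0$ both integrals are at least $c\lambda^{-\gamma_*-\delta}$, and their parts over $\gamma>\gamma_*+2\delta$ are at most $C\lambda^{-\gamma_*-2\delta}$. Hence both measures, once normalized, converge weakly to the point mass at $\gamma_*$, and $\gamma_n\to\gamma_*$.

(ii) Let $\gamma>0$ and $0<b<1$. With independent uniform variables $U_i$ on $(0,1)$, put $S_0=1$ and $S_i=(U_1\cdots U_i)^{-1/\gamma}$. Let $\mathcal L_{\gamma,b}$ be the law of
$$k+\#\Big\{j\ge1:\ \sum_{i=1}^j\frac{k\,(S_i-S_{i-1})}{k+i-1}<\frac{1-b}{b}\Big\}.$$
This number is finite because $S_j$ grows exponentially. The law is continuous in $b$, and $\mathcal L_{\gamma,b}(\{k\})=P(S_1\ge1/b)=b^\gamma$.

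(iii) On $\mathbb N\setminus\{k\}$ define the finite measure
$$\nu_b=\mathcal L_{\gamma_*,b}/\gamma_*\ \text{ if }\gamma_*>0,\qquad\nu_b=\log(1/b)\,\delta_{k+1}\ \text{ if }\gamma_*=0 .$$

An ordered tuple $\mathbf u=(u_1,\dots,u_k)$ of distinct states is called a *core*, and the remaining states are then called *surplus states*. To a core we attach
$$\varepsilon_i=1-\sum_jQ_{u_iu_j},\qquad\varepsilon=\max_i\varepsilon_i,\qquad\bar Q_{ij}=\frac{Q_{u_iu_j}}{1-\varepsilon_i},\qquad\bar\phi=(\phi_{u_1},\dots,\phi_{u_k}).$$
Let $N$ be the number of $t\le n$ for which $Y_t$ is a surplus state. Let $G$ be the event that $N\le\sqrt n$ and that every $u_j$ is visited at least $q^*n/2$ times.

For $r\ge1$ and $1/2<b<1$, let $R_n=R_n(r,b)$ be the event that some core satisfies
$$G,\qquad\varepsilon\le n^{-b},\qquad|(\bar Q,\bar\phi)-(Q^*,\phi^*)|\le r/\sqrt n .$$
For large $n$ this core is unique. For an event $F$ let $m(x,F)$ be the density of $\Pi(\mathbf X\in\cdot\,,F)$, and let $m(x)$ be the density of $\mathbf X$ under $\Pi$.

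The argument rests on two results which are proved in Section 4. The first shows that, within $R_n$, the data carry no information about $K_n$.

**Theorem 2.3.** *Fix $r\ge1$ and $1/2<b<1$. There are functions $h_n\ge0$ such that for every $B\subseteq\mathbb N\setminus\{k\}$*
$$\int|m(x,R_n)-Z_nh_n(x)|\,dx=o(Z_nn^{-d/2}),\tag{1}$$
$$\int\big|m(x,R_n\cap\{K_n\in B\})-Z_n\gamma_n\nu_b(B)h_n(x)\big|\,dx=o(Z_n\gamma_nn^{-d/2}).\tag{2}$$
*For every $\delta>0$ there is $c_\delta>0$, not depending on $r$ and $b$, such that for large $n$*
$$P^*\big(h_n(\mathbf X)\ge c_\delta n^{-d/2}p^*(\mathbf X)\big)\ge1-\delta.\tag{3}$$

The second shows that the complement of $R_n$ contributes little.

**Theorem 2.4.** *Assume (B) and let $\delta>0$. There are sets $T_n\subseteq\mathcal X^n$ with $P^*(\mathbf X\in T_n)\ge1-\delta$ and a constant $C$ such that, for all $r\ge1$ and $1/2<b\le9/16$, both*
$$\frac{\Pi(\mathbf X\in T_n,\,R_n^c)}{Z_nn^{-d/2}}\qquad\text{and}\qquad\frac{\Pi(\mathbf X\in T_n,\,R_n^c,\,K_n\ne k)}{Z_n\gamma_nn^{-d/2}}$$
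*have upper limit at most $C(b-\frac12+r^{-2})$.*

Together they give the main result.

**Theorem 2.5.** *Assume (B). The following limits hold in $P^*$-probability.*

*(i) If $\gamma_*>0$, then $\Pi(K_n\in\cdot\mid\mathbf X)\to\mathcal L_{\gamma_*,1/2}$ in total variation. In particular*
$$\Pi(K_n=k\mid\mathbf X)\to2^{-\gamma_*}.$$

*(ii) If $\gamma_*=0$, then $\Pi(K_n=k\mid\mathbf X)\to1$. More precisely,*
$$\frac{\Pi(K_n\ne k\mid\mathbf X)}{\gamma_n}\to\log2,\qquad\frac{\Pi(K_n=k+1\mid\mathbf X)}{\gamma_n}\to\log2 .$$

*Proof.* Fix $B\subseteq\mathbb N\setminus\{k\}$ and $\delta>0$. Let $W_n$ be the intersection of $\{\mathbf X\in T_n\}$ with the event in (3), so that $P^*(W_n)\ge1-2\delta$ for large $n$. On $W_n$ put
$$\xi=\frac{m(\mathbf X)}{Z_nh_n(\mathbf X)}-1,\qquad\xi'=\frac{m(\mathbf X,\{K_n\in B\})}{Z_n\gamma_nh_n(\mathbf X)}-\nu_b(B).$$
Since $p^*/h_n\le n^{d/2}/c_\delta$ on $W_n$, Theorems 2.3 and 2.4 give
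$$\limsup_nE^*\big[(|\xi|+|\xi'|)1_{W_n}\big]\le2Cc_\delta^{-1}\big(b-\tfrac12+r^{-2}\big).$$
Moreover
$$\frac{\Pi(K_n\in B\mid\mathbf X)}{\gamma_n}=\frac{\nu_b(B)+\xi'}{1+\xi}.$$
The left side does not depend on $r$ or $b$. We let $r\to\infty$ and $b\downarrow1/2$, and then $\delta\to0$. It follows that the left side tends to $\nu_{1/2}(B)$ in probability.

This contains (ii). If $\gamma_*>0$, it gives the convergence of every point probability to that of $\mathcal L_{\gamma_*,1/2}$, which implies (i). ∎

## 3 Estimating the Number of States

For fixed $\gamma$ the limit does not involve $\alpha$, $H$, the emission family or the true parameters. Since $k/(k+i-1)\le1$, the limiting number of surplus states is at least $\#\{j\ge1:S_j<2\}$. This lower bound is Poisson distributed with mean $\gamma\log2$, and it is attained in the limit $k\to\infty$.

**Corollary 3.1.** *Assume (B).*

*(i) The posterior of $K_n$ is consistent if and only if $\gamma_*=0$.*

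*(ii) For fixed $\gamma<1$, the posterior mode and median of $K_n$ equal $k$ with probability tending to one. For fixed $\gamma>1$, the posterior median exceeds $k$ with probability tending to one.*

*(iii) If $\rho$ is a gamma distribution with shape $a$, then in $P^*$-probability*
$$\log\log n\cdot\Pi(K_n\ne k\mid\mathbf X)\to(k-1+a)\log2 .$$

*(iv) Let $\sqrt n\le t_n=o(n)$. For every $\rho$, the posterior probability that exactly $k$ states are visited more than $t_n$ times tends to one in $P^*$-probability.*

*Proof.* Parts (i) and (ii) are read off from Theorem 2.5. If $\rho$ has shape $a$ and rate $a'$, then $\gamma_n=(k-1+a)/(a'+\log\lambda)$, which gives (iii). For large $n$ the event in (iv) contains $R_n(r,b)$. By Theorem 2.4 and (1), (3), the choice of $r$ and $b$ makes $\Pi(R_n^c\mid\mathbf X)$ arbitrarily small in probability. ∎

So a gamma prior on $\gamma$ restores consistency, but extremely slowly. Discarding the states with at most $\sqrt n$ visits gives consistency for fixed $\gamma$ as well.

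The model was originally proposed for a finite alphabet, where (B) fails. Theorem 2.3 does not use (B), and it suffices for inconsistency.

**Theorem 3.2.** *Let $\mathcal X$ be finite and let $\Phi$ be the open simplex of distributions on $\mathcal X$. Suppose that $Q^*$ is invertible and that the $k$ true emission distributions are linearly independent. Then*
$$\Pi(K_n=k\mid\mathbf X)\le2^{-\gamma_*}+o_{P^*}(1).$$

*Proof.* We first recall the spectral argument of [1]. Consider a $k$-state model with initial law $\pi$, transition matrix $\bar Q$ and $k\times|\mathcal X|$ emission matrix $O$. Its matrices $P_y=(P(X_1=x,X_2=y,X_3=z))_{x,z}$ equal
$$O^\top\mathrm{diag}(\pi)\,\bar Q\,\mathrm{diag}(O_{\cdot y})\,\bar QO .$$
Put $\tilde P_y=O^*P_yO^{*\top}$ and $\tilde P=\sum_y\tilde P_y$. The matrix $\tilde P$ is invertible at the stationary true law, and hence near it. There the joint eigenvalues of the matrices $\tilde P_y\tilde P^{-1}$ are the rows of $O$. They are distinct at the true law, so they depend on the $P_y$ in a locally Lipschitz way. The law of $(X_1,X_2)$ then yields $\mathrm{diag}(\pi)\bar Q$.

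Thus, if the law of $(X_1,X_2,X_3)$ is within a small distance $z$ of the stationary true one, then after renumbering the states $(\pi,\bar Q,O)$ is within $Cz$ of $(\pi^*,Q^*,O^*)$. Here $\pi^*$ is the stationary law of $Q^*$.

Let $T_n$ be the set where the empirical law of consecutive triples is within $M/\sqrt n$ of the stationary true one. For large $M$ its $P^*$-probability is at least $1-\delta$. Let $\hat\pi$ be the vector of occupation frequencies of $Y$. Let $W/\sqrt n$ be the distance between the empirical law of triples and the law of $(X_1,X_2,X_3)$ under $(\hat\pi,Q,\phi)$. Azuma's inequality, applied to the three residue classes of $t$, gives
$$\Pi(W>z\mid\gamma,\beta,Q,\phi)\le Ce^{-cz^2}.$$

Suppose that $\mathbf X\in T_n$, $K_n=k$ and $W\le\log n$, and that the event $\Omega_n$ of Lemma 4.6 occurs. Take the visited states as the core. By the definition of $\Omega_n$,
$$\hat\pi_{u_i}\varepsilon_i\le C\frac{\log^2n}n,\qquad\hat\pi_{u_i}Q_{u_iu_j}\le2\hat\pi_{u_j}+C\frac{\log^2n}n .$$
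Hence the chain started from $\hat\pi$ leaves the core within two steps with probability $O(\log^2n/n)$. The law of triples under $(\hat\pi,\bar Q,\bar\phi)$ is therefore within $(M+W+1)/\sqrt n$ of the true one. After renumbering, $\hat\pi$ is close to $\pi^*$ and
$$D:=\sqrt n\,|(\bar Q,\bar\phi)-(Q^*,\phi^*)|\le C(M+W+1).$$
In particular $G$ holds and $\varepsilon\le n^{-b}$, so $R_n$ can fail only through $D>r$.

With the measure $\Pi_0$ of Section 4, Corollary 4.5 and the tail bound for $W$ give
$$\Pi(\mathbf X\in T_n,K_n=k,R_n^c)\le CZ_n\int_{r<D\le C\log n}e^{-cD^2}d\Pi_0+O(n^{-d}).$$
The right side is at most $(Cr^{-2}+o(1))Z_nn^{-d/2}$. Finally,
$$\Pi(K_n=k\mid\mathbf X)\le1-\frac{m(\mathbf X,R_n\cap\{K_n\ne k\})}{m(\mathbf X,R_n)}+\frac{m(\mathbf X,R_n^c\cap\{K_n=k\})}{m(\mathbf X,R_n)} .$$
By Theorem 2.3 the first two terms together tend to $b^{\gamma_*}$ in probability. On $T_n$ the last term is small in probability when $r$ is large. We let $r\to\infty$, $\delta\to0$ and $b\downarrow1/2$. ∎

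**Remark 3.3.** We do not determine the exact limit for finite alphabets. Gaussian emissions with unknown variances, a prior on $\alpha$, and the sticky model of [8] are not covered by our assumptions.

## 4 Proofs for Section 2

We begin by showing that rare surplus states cannot be detected. This is a version of the square root law known from steganography [7].

**Lemma 4.1.** *Consider a hidden Markov model on $\{1,\dots,k\}\cup F$, with $F$ finite, which starts in $\{1,\dots,k\}$. Suppose that:*

- *for $i,j\le k$ the transition probabilities are $(1-\varepsilon_i)\bar Q_{ij}$, where $\bar Q$ is stochastic, $\bar Q_{ij}\ge c_0>0$ and $\varepsilon_i\le\varepsilon$;*
- *from each state of $F$ the probability of staying in $F$ is at most $\delta$;*
- *the emission densities satisfy $\int f_u^2/f_j\le C_0$ for all states $u$ and all $j\le k$.*

*Let $P$ be the law of $\mathbf X$, and let $\bar P$ be its law when all $\varepsilon_i$ are replaced by zero. If $\varepsilon$ and $\delta$ are small enough in terms of $C_1=C_0/c_0$, then $\mathrm{KL}(P\,\|\,\bar P)\le Cn\varepsilon^2$, where $C$ depends only on $C_1$.*

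*Proof.* Put $\tilde Y_t=Y_t$ if $Y_t\notin F$, and $\tilde Y_t=1$ otherwise. Let $\mathcal F_t$ be generated by $(\tilde Y_s,X_s)_{s\le t}$, and set $e_t=P(Y_t\in F\mid\mathcal F_t)$. Then $e_1=0$.

Given $\mathcal F_t$ with $\tilde Y_t=i$, the pair $(\tilde Y_{t+1},X_{t+1})$ has the density
$$q=(1-a)\bar q+aq',\qquad\bar q(j,x)=\bar Q_{ij}f_j(x),\qquad1-a=(1-e_t)(1-\varepsilon_i).$$
Here $q'$ is a mixture of densities $1\{j=j_0\}f_u(x)$. By convexity every such mixture satisfies $\int q'^2/\bar q\le C_1$. Hence
$$\mathrm{KL}(q\,\|\,\bar q)\le\int\frac{(q-\bar q)^2}{\bar q}\le C_1(e_t+\varepsilon)^2 .$$

Let $q_F$ be the part of $q$ which comes from $Y_{t+1}\in F$. Its mass is at most $\varepsilon+\delta e_t$, and $E[e_{t+1}^2\mid\mathcal F_t]=\int q_F^2/q$. If $e_t\le1/2$, then $q\ge\bar q/4$, and this integral is at most $4C_1(\varepsilon+\delta e_t)^2$. If $e_t>1/2$, it is at most $\varepsilon+\delta\le4(\varepsilon+\delta)e_t^2$. For small $\varepsilon,\delta$ we obtain
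$$Ee_{t+1}^2\le8C_1\varepsilon^2+\tfrac12Ee_t^2,\qquad\text{hence}\qquad Ee_t^2\le16C_1\varepsilon^2 .$$
The chain rule and the data processing inequality give the assertion. ∎

We now describe the prior as seen from a core. Set
$$\beta_0=1-\sum_j\beta_{u_j},\qquad w=\lambda\beta_0,\qquad\bar\beta_j=\frac{\beta_{u_j}}{1-\beta_0},\qquad\vartheta=(\bar\beta,\bar Q,\bar\phi).$$
We write $P_\vartheta$ and $p_\vartheta$ for the law and the density of $\mathbf X$ in the $k$-state model with initial law $\bar\beta$ and parameters $(\bar Q,\bar\phi)$.

For $0<c_0<q^*$ and $1/4\le b<1$, define a measure on configurations with a marked core by
$$\Lambda_n(F)=\sum_{\mathbf u}\Pi\big(F\text{ holds for }\mathbf u,\ \min_{i,j}\bar Q_{ij}\ge c_0,\ \varepsilon\le n^{-b}\big).$$
The Dirichlet density can be written as
$$\mathrm{Dir}(q;s\bar\beta)=s^{k-1}\Gamma(1+s)\prod_j\frac{\bar\beta_j\,q_j^{s\bar\beta_j-1}}{\Gamma(1+s\bar\beta_j)}.\tag{4}$$
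On $\{\min\bar Q_{ij}\ge c_0\}$ let
$$\Pi_0(d\vartheta)=\prod_j\bar\beta_j^{-1}\,\prod_i\mathrm{Dir}(\bar Q_i;\alpha\bar\beta)\;d\bar\beta\,d\bar Q\,H^{\otimes k}(d\bar\phi).$$
For $k=1$ this is just $H$. By (4) the measure $\Pi_0$ is finite, and its marginal density in $(\bar Q,\bar\phi)$ is bounded above and below near $(Q^*,\phi^*)$.

**Lemma 4.2.** *Under $\Lambda_n$ the triple $(\gamma,w,\vartheta)$ has the distribution*
$$J_n(w,\vartheta)\;\gamma^k\lambda^{-\gamma}\rho(d\gamma)\;w^{\gamma-1}e^{-kbw}dw\;\Pi_0(d\vartheta).\tag{5}$$
*The factor $J_n$ vanishes for $w\ge\lambda$, is bounded uniformly in $n$ and $b$, and tends to $1$ uniformly in $\vartheta$ and bounded $w$. Given the triple, the surplus weights are, after renumbering, $\beta_0\tilde\beta$ with $\tilde\beta\sim\mathrm{GEM}(\gamma)$. The part of (5) with $\gamma>\gamma_*+1$ has $\vartheta$-marginal at most $o(Z_n\gamma_n)\,\Pi_0$.*

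*Proof.* Up to order, $\beta$ is obtained by normalizing a Poisson process with intensity $\gamma x^{-1}e^{-x}dx$. The sum of this process has the $\mathrm{Gamma}(\gamma)$ law and is independent of the normalized points, see [13, Chapter 9]. Mecke's formula shows that, after summation over $\mathbf u$, the core weights have the intensity
$$\gamma^k\beta_0^{\gamma-1}\prod_j\frac{d\beta_{u_j}}{\beta_{u_j}}=\gamma^k\frac{\beta_0^{\gamma-1}}{1-\beta_0}\,d\beta_0\,\prod_j\bar\beta_j^{-1}\,d\bar\beta ,$$
as in [19]. It also shows that the normalized remaining weights have their original law.

Given $\beta$, each row $\bar Q_i$ is independent of the transition probabilities into the surplus states, and has the density (4) with $s=\alpha(1-\beta_0)$. On $\{\min\bar Q_{ij}\ge c_0\}$ the ratio of this density to the one with $s=\alpha$ is bounded. It tends to $1$ uniformly as $\beta_0\to0$.

The $\varepsilon_i$ are independent with law $\mathrm{Beta}(\alpha\beta_0,\alpha-\alpha\beta_0)$. So, uniformly in $\beta_0$,
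$$\Pi(\varepsilon_i\le n^{-b}\mid\beta)=\frac{\Gamma(\alpha)}{\Gamma(1+\alpha\beta_0)\Gamma(\alpha-\alpha\beta_0)}\,e^{-bw}\,\big(1+O(n^{-b})\big).$$
The fraction is at most $C(1-\beta_0)$ and tends to $1$ as $\beta_0\to0$. Substituting $\beta_0=w/\lambda$ gives (5).

For $\gamma>\gamma_*+1$ and $w<\lambda$ we have $(w/\lambda)^\gamma\le(w/\lambda)^{\gamma_*+1}$. This part therefore contributes at most $C\lambda^{-\gamma_*-1}\Pi_0$, and Remark 2.2 (i) applies. ∎

Let $P_n^{\gamma,w,\vartheta}$ be the conditional law under $\Lambda_n$ given the triple. Its limit is described by first passage times.

For $\gamma,w\ge0$ take $\tilde\beta\sim\mathrm{GEM}(\gamma)$, where $\mathrm{GEM}(0)$ is the point mass at $(1,0,0,\dots)$. For every state $u$ and every surplus state $v$, give the edge $(u,v)$ an independent exponential length with rate $w\tilde\beta_v$. Add $b$ to this length if $u$ belongs to the core, and call the result $\tau_{uv}\in(0,\infty]$. Let $\tau(v)$ be the distance from the core to $v$, and let $\pi_{\gamma,w}$ be the law of $k+\#\{v:\tau(v)<1\}$.

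**Lemma 4.3.** *(i) For large $n$ we have $P_n^{\gamma,w,\vartheta}(N>0)\le Cw$ for all $\gamma,w,\vartheta$.*

*Now let the triple depend on $n$, with its first two components converging to $(\gamma,w)\in[0,\infty)^2$. Write $P_n$ for the corresponding laws.*

*(ii) For $b<b'<1$ we have $\limsup_nP_n(N>n^{1-b'})\le kw(b'-b)$.*

*(iii) If $b>1/2$ and $(\bar Q,\bar\phi)\to(Q^*,\phi^*)$, then for every $B\subseteq\mathbb N$*
$$\big\|P_n(\mathbf X\in\cdot\,,G,K_n\in B)-\pi_{\gamma,w}(B)P_\vartheta\big\|_{TV}\to0 .$$

*Proof.* (i) The conditional density of $\varepsilon_i$ on $(0,n^{-b}]$ is at most $2\alpha\beta_0/x$. Therefore
$$P_n^{\gamma,w,\vartheta}(N>0)\le\beta_0+\sum_iE\min(1,n\varepsilon_i)\le\beta_0+2k\alpha\beta_0(1+\log n)\le Cw .$$

For (ii) and (iii) fix $L$. Let $F$ consist of the first $L$ surplus states, and lump the others into a single target state $\infty$.

Each row of $Q$ is obtained by normalizing independent gamma variables whose sum has the $\mathrm{Gamma}(\alpha)$ law. The variable belonging to $v\in F\cup\{\infty\}$ has shape $a=\alpha\beta_0\tilde\beta_v$. It can be written as $\Gamma'U^{1/a}$, with $\Gamma'\sim\mathrm{Gamma}(1+a)$ and $U$ uniform. Before conditioning on $\varepsilon$, the variables $-\log Q_{uv}/\log n$ thus converge jointly in law to variables which, given $\tilde\beta$, are independent and exponential with rates $w\tilde\beta_v$.

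In the limit, the condition $\varepsilon\le n^{-b}$ says that these variables exceed $b$ in every row of the core. This event has probability $e^{-kbw}>0$, and its boundary has probability zero. By the lack of memory of the exponential law, under $P_n$
$$-\log Q_{uv}/\log n\to\tau_{uv}\qquad(u\in\mathbf u\cup F,\ v\in F\cup\{\infty\})$$
jointly in law. By Skorokhod's theorem we may take this convergence to be almost sure, with the parameters $\phi_v$, $v\in F$, not depending on $n$. We argue conditionally on these variables.

With probability at least $1-(k+L)w(\gamma/(1+\gamma))^L$, all $\tau_{u\infty}$ with $u\in\mathbf u\cup F$ exceed $1$. This bound tends to $1$ as $L\to\infty$, so it suffices to work on this event. There all distances below $1$ are attained within $F$. With probability tending to one, the chain starts in the core and never enters $\infty$. We may therefore replace it by a chain on $\mathbf u\cup F$ as in Lemma 4.1, with initial law $\bar\beta$ and with $\delta\to0$.

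The finitely many lengths are positive. Summing over the walks from the core to $v\in F$ shows that the expected number of visits to $v$ is at most $n^{1-\tau(v)+o(1)}$. So, with probability tending to one, no state with $\tau(v)>1$ is visited.

Conversely, from any state the chain is in a prescribed core state two steps later with probability at least $c_0/2$. From the appropriate core state it follows a shortest path to $v$ with probability $n^{-\tau(v)+o(1)}$. There is time for $\lfloor n/(L+3)\rfloor$ such attempts. Hence, with probability tending to one, all core states and all $v$ with $\tau(v)<1$ are visited. Since $\tau(v)\ne1$ almost surely, we get
$$K_n=k+\#\{v:\tau(v)<1\}$$
with conditional probability tending to one.

The bound on the expected visits also shows that $N\le n^{1-b'}$ with probability tending to one if $\min_v\tau(v)>b'$. As $\min_v\tau(v)-b$ is exponential with rate $kw$, this proves (ii).

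In the situation of (iii) the same bound gives $N\le\sqrt n$. Eventually $\bar Q_{ij}\ge3q^*/4$, so $G$ holds with probability tending to one. By (A), Lemma 4.1 applies with $n\varepsilon^2\le n^{1-2b}\to0$. By Pinsker's inequality the conditional law of $\mathbf X$ is within $o(1)$ of $P_\vartheta$ in total variation. Since $K_n$ is conditionally constant up to an event of vanishing probability, averaging gives (iii). ∎

**Lemma 4.4.** *Put $\kappa_b=\Gamma(1+\gamma_*)(kb)^{-\gamma_*}$. For $B\subseteq\{k+1,k+2,\dots\}$,*
$$\int_0^\infty\pi_{\gamma_*,w}(B)\,w^{\gamma_*-1}e^{-kbw}dw=\kappa_b\,\nu_b(B).$$

*Proof.* If $\gamma_*=0$, only one surplus state has positive weight, and $\pi_{0,w}(\{k+1\})=1-e^{-k(1-b)w}$. Frullani's integral gives $\log(1/b)$.

Let $\gamma=\gamma_*>0$. We have to show that the mixture of $\pi_{\gamma,w}$ over a gamma variable $w$ with shape $\gamma$ and rate $kb$ equals $\mathcal L_{\gamma,b}$. Under this mixture the numbers $x_v=w\tilde\beta_v$ form a Poisson process with intensity $\gamma x^{-1}e^{-kbx}dx$.

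Set $K(t)=k+\#\{v:\tau(v)\le t\}$. For $t\ge b$, a state $v$ which has not yet been reached is reached at rate $x_vK(t)$. We use Sellke's construction [17] of such a process. Each $v$ receives an independent exponential threshold $\xi_v$ with rate $x_v$, and it is reached when
$$A(t)=kb+\int_b^tK(s)\,ds$$
attains $kb+\xi_v$. The points $kb+\xi_v$ form a Poisson process on $(kb,\infty)$ whose intensity at $y$ is
$$\int_0^\infty\gamma e^{-kbx}e^{-x(y-kb)}dx=\gamma/y .$$
In increasing order they are therefore distributed as $kbS_1,kbS_2,\dots$. Between the values $kbS_{i-1}$ and $kbS_i$ the function $A$ has slope $k+i-1$. So the $j$-th surplus state is reached at time
$$b+\sum_{i\le j}\frac{kb\,(S_i-S_{i-1})}{k+i-1},$$
and comparing this time with $1$ gives the assertion. ∎

**Corollary 4.5.** *For large $n$, the $\vartheta$-marginal of $\Lambda_n$ is at most $CZ_n\Pi_0$, and $\Lambda_n(N>0)\le CZ_n\gamma_n$. For $b<b'<1$,*
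$$\limsup_n\frac{\Lambda_n(N>n^{1-b'})}{Z_n\gamma_n}\le C(b'-b).$$
*The constant $C$ does not depend on $b$ and $b'$.*

*Proof.* By Lemma 4.2 we may restrict to $\gamma\le\gamma_*+1$. The first bound follows from
$$\gamma\int_0^\infty w^{\gamma-1}e^{-kbw}dw=\Gamma(1+\gamma)(kb)^{-\gamma}.\tag{6}$$
For events contained in $\{N>0\}$, Lemma 4.3 (i) bounds the integrand in $w$ by
$$C(1+w)^{\gamma_*+1}e^{-kw/4}.\tag{7}$$
This gives the second bound. The third follows from (7), Lemma 4.3 (ii) and the reverse Fatou lemma. ∎

*Proof of Theorem 2.3.* Take $c_0=q^*/2$. Let $\Theta_n$ be the set of $\vartheta$ with $|(\bar Q,\bar\phi)-(Q^*,\phi^*)|\le r/\sqrt n$, so that $\Pi_0(\Theta_n)=O(n^{-d/2})$. Set
$$h_n=\kappa_b\int_{\Theta_n}p_\vartheta\,\Pi_0(d\vartheta).$$
The core in $R_n$ is unique. Hence $\Pi(\mathbf X\in\cdot\,,R_n,K_n\in B)$ is the integral of $P_n^{\gamma,w,\vartheta}(\mathbf X\in\cdot\,,G,K_n\in B)$ against (5), taken over $\vartheta\in\Theta_n$. By Lemma 4.2 we may discard $\gamma>\gamma_*+1$.

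For (1) take $B=\mathbb N$. The measures $Z_n^{-1}\gamma^k\lambda^{-\gamma}\rho(d\gamma)\,w^{\gamma-1}e^{-kbw}dw$ on $[0,\gamma_*+1]\times[0,\infty)$ are tight. By (6) and Remark 2.2 (i), their masses tend to $\kappa_b$. Lemma 4.3 (iii) holds along all convergent sequences, so it holds uniformly on compact sets of $(\gamma,w)$ and in $\vartheta\in\Theta_n$. This proves (1).

For (2) we may assume $B\subseteq\{k+1,k+2,\dots\}$, since $K_n\ge k$ on $R_n$. The probability measures $\gamma^k\lambda^{-\gamma}\rho(d\gamma)/(Z_n\gamma_n)$ converge to the point mass at $\gamma_*$. We apply Lemma 4.3 (iii) for each fixed $w$, and then dominated convergence with the majorant (7). Lemma 4.4 identifies the limit.

For (3), consider those $\vartheta$ with $\min_j\bar\beta_j\ge1/(2k)$ and $|(\bar Q,\bar\phi)-(Q^*,\phi^*)|\le1/\sqrt n$. They have $\Pi_0$-mass at least $cn^{-d/2}$. For them, the chain rule for the pair $(Y,X)$ and (A) give $\mathrm{KL}(P^*\|P_\vartheta)\le C$, and hence $E^*|\log(p_\vartheta/p^*)|\le C+2$. Jensen's and Markov's inequalities now yield (3), because $\kappa_b$ is bounded below. ∎

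We turn to Theorem 2.4. Let $n_{uv}$ be the number of transitions of $Y$ from $u$ to $v$, and put $n_{uS}=\sum_{v\in S}n_{uv}$ and $n_u=\sum_vn_{uv}$. Set $V=\lceil\log^4n\rceil$. We call a quantity *negligible* if it is $O(n^{-d/2-a})$ for some $a>0$. By Remark 2.2 it is then $o(Z_n\gamma_nn^{-d/2})$.

**Lemma 4.6.** *Let $\Omega_n$ be the event that $Y_t\le V$ for all $t\le n$, and that*
$$\tfrac12n_uQ_u(S)-\log^2n\le n_{uS}\le2n_uQ_u(S)+\log^2n$$
*for all $u\le V$ and all $S$ which are singletons in $\{1,\dots,V\}$ or complements of $k$-element subsets of it. Then $\Pi(\Omega_n^c)=O(n^{-a})$ for every $a$.*

*Proof.* We have $\Pi(\gamma>\log^2n)\le Ce^{-c\log^2n}$. The initial law and each of the first $V$ rows give the states beyond $V$ the expected mass $(\gamma/(1+\gamma))^V$. So, given $\gamma$, these states are entered with probability at most $nV(\gamma/(1+\gamma))^V$. This settles the first condition.

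Given $Q$, the successive transitions out of $u$ are independent with law $Q_u$. The second condition follows from Chernoff's bounds and a union bound over $u$, $S$ and the value of $n_u$. ∎

From now on we assume (B). Choose disjoint closed balls $B_j\subset\Phi$ centred at the $\phi_j^*$. A state $u$ has *colour* $j$ if $\phi_u\in B_j$, and colour $0$ if $\phi_u$ lies in none of the balls. Put $K_0=9d$ and $L_0=2^{K_0}$. For $s\ge1$ let $E(s)$ be the event that the following three conditions hold.

- **(E1)** $\sum_t\Delta(\phi_{Y_t})\le s\sqrt n$.
- **(E2)** Let $a$ be any word over $\{1,\dots,k\}$ of length $2$ or $L_0$, and let $\pi^*(a)$ be its probability under the stationary chain $Q^*$. The number of occurrences of $a$ in the colour sequence of $Y$ is within $s\sqrt n$ of $n\pi^*(a)$.
- **(E3)** $\big|\sum_t1_{B_j}(\phi_{Y_t})(\phi_{Y_t}-\phi_j^*)\big|\le s\sqrt n$ for $j=1,\dots,k$.

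**Lemma 4.7.** *For every $\delta>0$ there are sets $T_n$ with $P^*(\mathbf X\in T_n)\ge1-\delta$ such that, for every event $F$ determined by $(\gamma,\beta,Q,\phi,Y)$,*
$$\Pi(\mathbf X\in T_n,F)\le C\sum_{1\le s\le\log n}e^{-cs^2}\,\Pi(E(s)\cap F)+Ce^{-c\log^2n}.$$

*Proof.* By linear independence and the Hahn–Banach theorem, we may prescribe the values and first derivatives of $\phi\mapsto\int gf_\phi$ at the $\phi_i^*$, with $g$ bounded. By Taylor's formula there are thus bounded real functions $g_j$ and bounded $\mathbb R^l$-valued functions $g_j'$ with
$$\Big|\int g_jf_\phi-1_{B_j}(\phi)\Big|+\Big|\int g_j'f_\phi-1_{B_j}(\phi)(\phi-\phi_j^*)\Big|\le C\Delta(\phi).\tag{8}$$
Consider the statistics
$$\sum_tg_0(X_t),\qquad\sum_tg_j'(X_t),\qquad\sum_t\prod_ig_{a_i}(X_{t+i-1}),$$
where $a$ runs through the words in (E2). Let $T_n$ be the set where they are within $M\sqrt n$ of $0$, $0$ and $n\pi^*(a)$ respectively. Under $P^*$ their means differ from these values by $O(1)$, and their variances are $O(n)$, since $Q^*$ is positive. So $P^*(\mathbf X\in T_n)\ge1-\delta$ for large $M$.

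Given the parameters and $Y$, McDiarmid's inequality shows that all these statistics are within $z\sqrt n$ of their conditional means with probability at least $1-Ce^{-cz^2}$. If this happens and $\mathbf X\in T_n$, the property of $g_0$ gives (E1) with $s=M+z$. Then (8) gives (E2) and (E3) with $s=C(M+z)$.

Hence the conditional probability of $\mathbf X\in T_n$ is at most $Ce^{-cs^2}$ outside $E(s)$. We decompose according to the smallest integer $s$ for which $E(s)$ holds. ∎

On $E(s)$ with $s\le\log n$, we choose the core by letting $u_j$ be the most visited state of colour $j$, with ties broken by the index. The next lemma shows that each of the $d$ parameters costs a factor $s/\sqrt n$, however slowly the chain $Q$ mixes.

**Lemma 4.8.** *There are $c_0,C>0$ such that the following holds for every $0<\eta\le1/8$, uniformly in $1\le s\le\log n$.*

*(i) The probability $\Pi(E(s),N>n^{1/2+\eta})$ is negligible.*

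*(ii) Let $\Lambda_n$ be formed with $c_0$ and $b=\frac12-2\eta$. For $I\subseteq[0,n^{1/2+\eta}]$ we have, up to a negligible term,*
$$\Pi(E(s),N\in I)\le Cs^dn^{-d/2}\Lambda_n(N\in I).$$

*Proof. Step 1: frequent transitions.* By (E1), a state with at least $n^{3/4}$ visits satisfies $\Delta(\phi_u)\le n^{-1/4}\log n$. For large $n$ this has $H$-probability at most $n^{-1/9}$. The $\phi_u$ are independent of $Y$. So the probability that (E1) holds and that more than $K_0$ states $u\le V$ have so many visits is at most $(Vn^{-1/9})^{K_0}$, which is negligible. We discard this event, as well as the paths which visit a state beyond $V$.

Call $(u,v)$ *thick* if $n_{uv}\ge c_1n$. The graph $\mathcal G$ of thick edges has at most $K_0$ vertices. The other edges carry at most $K_0^2c_1n+2Vn^{3/4}$ transitions. By (E2), every word of length $L_0$ occurs at least $cn$ times. For a small enough constant $c_1$, every such word is therefore the colour sequence of a walk in $\mathcal G$.

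The same then holds for words of any length. Indeed, attach to a word the set of end points of the walks with this colour sequence. For a shortest word whose set is empty, the sets attached to its nonempty prefixes are all different. Its length would thus be at most $2^{K_0}=L_0$, which is impossible.

Let $z$ be a directed cycle in the complete graph on $\{1,\dots,k\}$, with loops allowed, and identify it with its vector of edge counts. Take a walk in $\mathcal G$ whose colours run through $z$ exactly $K_0+1$ times. Two of these rounds start at the same vertex. Hence $\mathcal G$ contains a closed walk whose edge counts, added up by colours, equal $K_0!\,z$.

The directed cycles span the space of circulations of the complete graph, which has dimension $d_0+1$ with $d_0=k(k-1)$. Choose a basis $z_0,\dots,z_{d_0}$ of cycles in which $z_0$ is a loop. With $|z_i|$ denoting the length of $z_i$, the vectors $z_i-|z_i|z_0$, $1\le i\le d_0$, are linearly independent and have sum zero.

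Combining the closed walks, we obtain integer circulations $\tilde z_1,\dots,\tilde z_{d_0}$ on $\mathcal G$ with bounded entries and sum zero, whose sums by colours are $K_0!(z_i-|z_i|z_0)$. We fix such a choice for every coloured graph $\mathcal G$ that occurs.

*Step 2: transition counts.* Condition on $\beta$ and on the colours. By Whittle's formula [20], in its form with spanning trees, the probability of a path with given end points $y_1,y_n$ and count matrix $\mathbf n=(n_{uv})$ is
$$W(\mathbf n)=\beta_{y_1}\Big(\sum_{\mathcal T}\prod_{(u,v)\in\mathcal T}\frac{n_{uv}}{n_u}\Big)\prod_u\frac{n_u!}{(\alpha)_{n_u}}\prod_{u,v}\frac{(\alpha\beta_v)_{n_{uv}}}{n_{uv}!}.$$
Here $(x)_j$ is the rising factorial, and $\mathcal T$ runs through the spanning trees of the visited states directed towards $y_n$.

Let $\mathcal N$ be any set of count matrices, recorded with their end points, of paths which satisfy (E2) and were not discarded in Step 1. For $\mathbf n\in\mathcal N$ and $h\in\{0,\dots,\lfloor c_2n\rfloor\}^{d_0}$ put
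$$\mathbf n'=\mathbf n+\sum_ih_i\tilde z_i .$$
For small $c_2$ this multiplies at most $K_0^2$ entries by factors between $1/2$ and $3/2$, and leaves the others unchanged. The support, the total and the differences between in- and out-degrees are preserved. So $\mathbf n'$ is the count matrix of a path with the same length and end points.

Moreover $W(\mathbf n)\le CW(\mathbf n')$. Each term of the sum over trees changes by a bounded factor. For the other factors, note that for $0<x\le\alpha$ and $j\ge1$ the ratio of consecutive values of $(x)_j/j!$ lies between $j/(j+1)$ and $1+\alpha/j$.

Given $\mathbf n'$, there are boundedly many possibilities for $\mathcal G$, because its edges satisfy $n'_{uv}\ge c_1n/2$. Given also $\mathcal G$, condition (E2) for words of length $2$ and the linear independence leave at most $C(s\sqrt n)^{d_0}$ possibilities for $h$. Let $\mathcal N'$ be the set of all $\mathbf n'$ obtained. Summing over the pairs $(\mathbf n,h)$ gives
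$$\sum_{\mathbf n\in\mathcal N}W(\mathbf n)\le C\Big(\frac s{\sqrt n}\Big)^{d_0}\sum_{\mathbf n'\in\mathcal N'}W(\mathbf n').\tag{9}$$

*Step 3: emission parameters.* Given the path and the colours, the $\phi_u$ are independent, and those of colour $j\ge1$ have bounded densities. By Step 1 each $u_j$ is visited at least $c_1n$ times. Fix all $\phi_u$ outside the core. Then (E3) confines each $\phi_{u_j}$ to a ball of radius $Cs/\sqrt n$, so its conditional probability is at most $C(s/\sqrt n)^{kl}$.

Suppose $N>n^{1/2+\eta}$. Then the most visited surplus state $v$ has more than $n^{1/2+\eta}/V$ visits, and (E1) requires $\Delta(\phi_v)\le n^{-\eta}V\log n$. For large $n$ this contributes a further factor of at most $n^{-\eta/3}$. The last sum in (9) is at most $1$, and $d_0+kl=d$. This proves (i).

Suppose $N\in I$. Then $\mathcal G$ is the complete graph on the core. Every $\mathbf n'$ has the same value of $N$, and $n'_{u_iu_j}\ge c_1n/2$ for all $i,j$. On $\Omega_n$, a path with such counts forces
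$$\bar Q_{ij}\ge c_1/5,\qquad\varepsilon\le Cn^{-1/2+\eta}\le n^{-1/2+2\eta}.$$
With $c_0=c_1/5$, the expectation of the last sum in (9) is therefore at most $\Lambda_n(N\in I)+\Pi(\Omega_n^c)$. This proves (ii). ∎

*Proof of Theorem 2.4.* Put $\eta=2b-1$, take $T_n$ from Lemma 4.7, and let $s\le\log n$. Let $\Lambda_n$ be as in Lemma 4.8 (ii). By Lemma 4.8 and Corollary 4.5, up to a negligible term,
$$\Pi(E(s),N>n^{1/2-\eta})\le Cs^dn^{-d/2}\Lambda_n(N>n^{1/2-\eta})\le Cs^dn^{-d/2}Z_n\gamma_n(\eta+o(1)).\tag{10}$$

Now consider $E(s)\cap\{N\le n^{1/2-\eta}\}$. By (E2) the event $G$ holds. On $\Omega_n$ we also have $\varepsilon\le Cn^{-1/2-\eta}\le n^{-b}$. By (E2) and (E3), the empirical transition matrix of the core is within $Cs/\sqrt n$ of $Q^*$, and $\bar\phi$ is within $Cs/\sqrt n$ of $\phi^*$.

Given $(\beta,\phi,Y)$, the row $\bar Q_i$ is Dirichlet distributed with parameters $\alpha\beta_{u_j}+n_{u_iu_j}$. Its mean square distance from the empirical row is therefore $O(1/n)$. By Markov's inequality, the remaining condition in $R_n$ fails with conditional probability at most $Cs^2/r^2$.

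On $E(s)$ the events $\{K_n\ne k\}$ and $\{N>0\}$ coincide. Lemma 4.8 and Corollary 4.5 give, for large $n$,
$$\Pi(E(s))\le Cs^dn^{-d/2}Z_n,\qquad\Pi(E(s),K_n\ne k)\le Cs^dn^{-d/2}Z_n\gamma_n .$$
We combine these bounds with (10) and use that $\gamma_n$ is bounded. Up to negligible terms,
$$\Pi(E(s),R_n^c)\le Cs^{d+2}n^{-d/2}Z_n\,(\eta+r^{-2}+o(1)),$$
$$\Pi(E(s),R_n^c,K_n\ne k)\le Cs^{d+2}n^{-d/2}Z_n\gamma_n\,(\eta+r^{-2}+o(1)).$$
Since $\sum_ss^{d+2}e^{-cs^2}<\infty$, Lemma 4.7 yields the assertion. ∎
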